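# Self-Tuning Regulation of Drifting Plants: Optimal Dynamic Regret via Mixability

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-tuning regulator steers the output of an unknown plant toward a reference while learning the plant. For a fixed plant, logarithmic regret has been known since the 1980s. For a drifting plant, the classical theory provides stability, but the optimal regret has remained open. We determine it up to logarithmic factors. Let $d$ be the number of coefficients and $P_T$ their path length. For minimum-phase plants with memory $O(d)$ whose drift is small in the mean, we give a controller with regret $\tilde O(d+d^{2/3}T^{1/3}P_T^{2/3})$, and we prove a matching lower bound. The controller needs no excitation and no knowledge of $P_T$. The disturbances may be any bounded sequence, and the input gain may drift and change sign. The tolerated drift, of order $1/d$ per round, is also nearly optimal: at a speed $\nu\gg(\log d)/d$, every controller suffers outputs of size $e^{\Omega(d\nu)}$. The upper bound carries the mixability analysis of Zhang, Zhao and Sugiyama (2025) into a feedback loop, where the learner's own errors become its future regressors.

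## 1. Introduction

Self-tuning regulation (Åström and Wittenmark, 1973) is a basic model of learning while controlling. At each round $t\in[T]$, the controller sees a reference $r_t$ and a vector $\psi_t\in\mathbb R^{d-1}$, typically made of recent outputs and inputs. It chooses an input $u_t\in\mathbb R$ and observes

$$y_t=b_tu_t+a_t^\top\psi_t+w_t=\theta_t^\top\phi_t+w_t,\tag{1}$$

where $\phi_t=(u_t,\psi_t)$, the parameter $\theta_t=(b_t,a_t)$ is unknown, and $w_t$ is a disturbance. The minimum-variance controller, which knows $\theta_t$, achieves $y_t-r_t=w_t$. On an interval $I\subseteq[T]$, we therefore define the dynamic regret and the path length by

$$\mathrm{Reg}_I=\sum_{t\in I}\big[(y_t-r_t)^2-w_t^2\big],\qquad P_I=\sum_{t:\ t-1,\,t\in I}\|\theta_t-\theta_{t-1}\|_2 .$$

We write $\mathrm{Reg}_T$ and $P_T$ when $I=[T]$.

For a fixed plant with stochastic noise, the optimal regret is logarithmic (Lai, 1986; Lai and Wei, 1987; Guo, 1995), and Singh et al. (2024) gave a finite-time bound. Madhusudanarao and Singh (2026) recently extended logarithmic regret to piecewise-constant plants by detecting the changes.

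Drift is a main reason to use an adaptive controller, but its cost is less well understood. Stability is known when the variation is *small in the mean*, that is, $P_I\le\Delta+\varepsilon|I|$ for all $I$ and a small $\varepsilon$ (Kreisselmeier, 1986; Middleton and Goodwin, 1988; Guo, 1990; Miller and Shahab, 2020). Finer performance results assume a probabilistic model for the parameters (Meyn and Guo, 1992; Ravikanth and Meyn, 1999). To our knowledge, the minimax regret for a given path length has not been determined.

In online prediction, the corresponding rate is $T^{1/3}P_T^{2/3}$ (Baby and Wang, 2021). Zhang, Zhao and Sugiyama (2025) found a short route to it. They run fixed share over a continuous space, use mixability to pass to the mix loss, and compare with a *randomly perturbed* comparator whose variance is tuned only in the analysis. This argument needs no excitation, which suits regulation, where good feedback can make the regressors degenerate.

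The obstacle is that such results assume bounded data. In (1), prediction errors return as regressors and can grow geometrically. Normalizing the losses does not resolve this. The standard stability argument exponentiates the normalized error on an interval, so an interval regret of $d\log T$ bounds the signals only by $T^{O(d)}$.

**Our Results.** We combine the mixture with a coarse estimator, called the *anchor*. The anchor guarantees stability and locates each output within a narrow window. On that window the squared loss is mixable with a universal constant.

- Section 3 gives the controller and a regret bound that holds on every interval, for every bounded disturbance sequence.
- Section 4 derives the rate $\tilde O(d+d^{2/3}T^{1/3}P_T^{2/3})$ and proves it optimal in $d$, $T$ and $P_T$. It also shows that the tolerated drift speed is optimal up to logarithmic factors.
- Section 5 extends the rate in $T$ and $P_T$ to drifting plants with colored noise.

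**Table 1.** Guarantees for self-tuning regulation. The last three rows concern regular plants, as defined in Section 4.1.

| Plant | Reference | Disturbance | Guarantee |
|---|---|---|---|
| Fixed | Lai and Wei (1987); Singh et al. (2024) | stochastic | logarithmic regret |
| Piecewise constant | Madhusudanarao and Singh (2026) | stochastic | logarithmic regret |
| Drifting | Miller and Shahab (2020) | bounded | stability, bounded noise gain |
| $S$ changes | Corollary 1 | bounded | $O((S+1)d\log T)$ |
| Drifting | Corollaries 1 and 2 | bounded or sub-Gaussian | $\tilde O(d+d^{2/3}T^{1/3}P_T^{2/3})$ |
| Drifting | Theorem 2 | Gaussian | $\Omega(d+d^{2/3}T^{1/3}P_T^{2/3})$ |

## 2. Preliminaries

Norms are Euclidean unless marked. We write $\mathrm{clip}_c$ for the projection onto $[-c,c]$, and $\lesssim$ hides universal constants. We take $T=2^\ell$ with $\ell\ge1$. This loses nothing, since the controller can be given a longer horizon and stopped early.

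### 2.1 Mixability of the Squared Loss

We use the following standard form of mixability (Vovk, 2001; Gerchinovitz, 2013). Let $\eta=1/32$. For any real random variable $X$ and any $y\in[-2,2]$,

$$\big(y-\mathbb E\,\mathrm{clip}_2(X)\big)^2\le-\frac1\eta\ln\mathbb E\,e^{-\eta(y-X)^2}.\tag{2}$$

Indeed, $x\mapsto e^{-\eta(y-x)^2}$ is concave where $2\eta(y-x)^2\le1$, hence on $[-2,2]$. Moreover, clipping moves $X$ closer to $y$. Note that $X$ need not be bounded.

### 2.2 Haar Expansion of a Path

For a dyadic interval $D\subseteq[T]$ with $|D|\ge2$, let $h_D$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Every path $\omega=(\omega_1,\dots,\omega_T)$ in $\mathbb R^d$ has a unique expansion

$$\omega_t=x_0+\sum_Dh_D(t)\,x_D .$$

Here $x_0$ is the average of the path, and $x_D$ is half the difference between its averages on the two halves of $D$. Each of the $\ell$ levels consists of disjoint intervals. Thus a path of length $V$ satisfies

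$$\sum_D\|x_D\|_1\le\tfrac12\,\ell\sqrt d\,V.\tag{3}$$

## 3. Proposed Method for Self-Tuning Regulation

### 3.1 Problem Setup

All signals vanish for $t\le0$. The sequences $\theta_t$, $w_t$ and $r_t$ may depend on the controller's actions, subject to the following conditions.

**Assumption 1 (Bounded Parameters).** For known $R\ge1\ge\beta>0$, we have $\|\theta_t\|\le R$ and $|b_t|\ge\beta$. The sign of $b_t$ is unknown and may change.

**Assumption 2 (Bounded External Signals).** For a known $W>0$, we have $|w_t|\le W$ and $|r_t|\le W$.

**Assumption 3 (Minimum Phase).** There are $\Lambda\ge1$ and $\tau\ge d$, unknown to the controller, such that with $\lambda=1-1/\tau$,

$$\|\psi_t\|^2\le\Lambda s_t,\qquad s_t:=\tau W^2+\sum_{k<t}\lambda^{t-1-k}y_k^2 .$$

Assumption 3 says that large regressors must have shown up in recent outputs. It permits nonlinear regressors and covers the classical model.

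**Example 1 (ARX Plants).** Let $\psi_t=(y_{t-1},\dots,y_{t-n_y},u_{t-1},\dots,u_{t-n_u})$, so that $d=n_y+n_u+1$. If $n_u=0$, Assumption 3 holds with $\Lambda=2$ and $\tau=2d$. In general, it holds when the recursion that recovers inputs from outputs is exponentially stable (Lemma 4 in Appendix A). The plant itself may be unstable.

To state the result, define

$$K=\frac{1512\,\Lambda R^4}{\beta^3},\qquad \Delta=\max_{I\subseteq[T]}\Big(P_I-\frac{|I|}{2K\tau}\Big)_+,\qquad\Gamma=e^{K(1+\Delta)}.$$

The quantity $\Delta$ measures the largest burst of variation. It is zero when the parameters move by at most $1/(2K\tau)$ per round.

### 3.2 Generic Framework

We divide all signals by $W$ and describe the method for $W=1$.

**The mixture** is a distribution $p_t$ over whole parameter paths. For $\sigma>0$, let $\pi_\sigma$ be the law of a path with independent Haar coefficients, where $x_0\sim\mathcal N(0,R^2I_d)$ and each coordinate of each $x_D$ has the Laplace density $e^{-|x|/\sigma}/(2\sigma)$. The prior $\pi$ is the average of $\pi_\sigma$ over $\sigma\in\{1,2^{-1},\dots,2^{-\ell}\}$.

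**The anchor** is a projected gradient estimator with a dead zone. It lives in one of the convex sets $\Theta_\pm=\{(b,a):\|(b,a)\|\le R,\ \pm b\ge\beta\}$. It moves to the other set after accumulating too much error.

> **Algorithm 1: Anchored Fixed Share**
>
> Set $\eta=1/32$, $\mu=1/T$, $p_1=\pi$, sign $\varsigma=+$, $\hat\theta_1=(\beta,0)$, and a counter equal to $0$. For $t=1,\dots,T$:
>
> 1. **Control.** Let $\phi_t(u)=(u,\psi_t)$ and $g_t(u)=\hat\theta_t^\top\phi_t(u)$. Play a solution $u_t$ of
> $$g_t(u)+\mathbb E_{\omega\sim p_t}\,\mathrm{clip}_2\big(\omega_t^\top\phi_t(u)-g_t(u)\big)=r_t.\tag{4}$$
> Observe $y_t$, and write $g_t=g_t(u_t)$.
> 2. **Update the mixture.** With $\tilde y_t=g_t+\mathrm{clip}_2(y_t-g_t)$ and $f_t(\omega)=(\tilde y_t-\omega_t^\top\phi_t)^2$, set
> $$p_{t+1}=(1-\mu)\,\frac{p_t\,e^{-\eta f_t}}{\mathbb E_{p_t}e^{-\eta f_t}}+\mu\,\pi.\tag{5}$$
> 3. **Update the anchor.** Let $z_t=y_t-g_t-\mathrm{clip}_1(y_t-g_t)$, and add $\epsilon_t=z_t^2/\|\phi_t\|^2$ to the counter.
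>    - If the counter is below $8R^2$, let $\hat\theta_{t+1}$ be the projection of $\hat\theta_t+z_t\phi_t/\|\phi_t\|^2$ onto $\Theta_\varsigma$.
>    - Otherwise flip $\varsigma$, reset the counter, and set $\hat\theta_{t+1}=(\varsigma\beta,0)$.
>
> Quotients by $\|\phi_t\|^2$ are read as zero when $\phi_t=0$.

Equation (4) has a solution because its left side is continuous and lies within $2$ of an affine function with nonzero slope. Every solution satisfies

$$|g_t-r_t|\le2.\tag{6}$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 keeps $y_t^2+\|\phi_t\|^2\lesssim K\Gamma\tau W^2$ for all $t$. On every interval $I\subseteq[T]$,*

$$\frac{\mathrm{Reg}_I}{W^2}\lesssim d\log(RT)+(Kd\tau|I|)^{1/3}P_I^{2/3}\log T+K\Gamma\tau\big(1+P_I\log^{3/2}T\big).$$

The factor $\Gamma$ appears only in the last term, which pays for transients. Section 4.3 shows that an exponential dependence on $\Delta$ cannot be avoided.

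### 3.3 Analysis of Algorithm 1

We outline the argument for $W=1$. Appendix A contains the full proofs.

*Proof Sketch.* Let $m_t=-\eta^{-1}\ln\mathbb E_{p_t}e^{-\eta f_t}$ be the mix loss. For any distribution $Q$ over paths,

$$
\begin{aligned}
\mathrm{Reg}_I={}&\underbrace{\sum_{t\in I}\big[(\tilde y_t-r_t)^2-m_t\big]}_{\text{(A) mixability gap}}+\underbrace{\sum_{t\in I}\big[m_t-\mathbb E_Qf_t\big]}_{\text{(B) mixability regret}}\\
&+\underbrace{\sum_{t\in I}\big[\mathbb E_Qf_t-f_t(\theta)\big]}_{\text{(C) comparator gap}}+\underbrace{\sum_{t\in I}2(y_t-\tilde y_t)(\theta_t^\top\phi_t-r_t)}_{\text{(D) clipping gap}} .
\end{aligned}\tag{7}
$$

The first three terms are the decomposition of Zhang, Zhao and Sugiyama (2025). Put $Z_I=\sum_{t\in I}z_t^2$ and $E_I=\sum_{t\in I}\|\phi_t\|^2$.

**① The mixability gap.** The control law makes the mixed forecast equal to $r_t$. Hence (A) is nonpositive by (2).

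**② The mixability regret and the comparator gap.** We center $Q$ at the true path and perturb its Haar coefficients at scale $\sigma$. Then (B) and (C) together are of order $d\log(RT)+\ell(\sqrt dP_I/\sigma+\sigma^2E_I)$. The perturbed paths are only evaluated on the recorded data. They never drive the plant, so they need not satisfy any of our assumptions.

**③ The clipping gap.** The window is twice as wide as the dead zone, which gives $|y_t-\tilde y_t|\le z_t^2/4$ and (D) $\le5Z_I$. With equal widths, the bound would contain $\sum_t|z_t|$, and this argument would only give $\sqrt{TP_T}$.

**④ Closing the loop.** It remains to control $Z_I$ and $E_I$. The next two lemmas use nothing about the mixture except (6).

**Lemma 1.** *On every interval, $\sum_{t\in I}\epsilon_t\le36R^2\beta^{-1}(1+P_I)$.*

**Lemma 2.** *For all $t\le T+1$, we have $s_t\le100\,\Gamma\tau$, and for all $t\le T$, we have $\|\phi_t\|^2\le Ks_t$. With $X_I=K\Gamma\tau(1+P_I)$,*

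$$Z_I\le50X_I,\qquad E_I\le K\tau\,(33|I|+200X_I).$$

Tuning $\sigma$ completes the proof. ∎

**Remark 1 (Origin of the Ingredients).** Dead zones, projection and the form of the stability recursion are classical (Egardt, 1979; Goodwin and Sin, 1984), as is switching between candidate signs (Nussbaum, 1983). Fixed share is due to Herbster and Warmuth (1998). Haar wavelets were used for non-stationary prediction by Baby and Wang (2019) and by Zhang, Cutkosky and Paschalidis (2023). Agapiou and Wang (2024) studied Laplace wavelet priors. Comparing with a translated prior appears in Dalalyan and Tsybakov (2008) and Gerchinovitz (2013).

Our contribution to the upper bound is the coupling (4) of the two estimators. Only the anchor's error is exponentiated, and by Lemma 1 that error contains neither $d$ nor $\log T$.

### 3.4 A Polynomial-Time Implementation

Let $F_{i,t}=\eta\sum_{k=i}^{t-1}f_k$. Unrolling (5) gives

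$$p_t\propto\sum_{i\le t}(1-\mu)^{t-i}q_i\,\pi\,e^{-F_{i,t}},\qquad q_1=1,\quad q_t=\mu\sum_{i<t}(1-\mu)^{t-1-i}q_i\,\mathbb E_\pi e^{-F_{i,t}}.$$

Thus $p_t$ is a mixture of $t(\ell+1)$ log-concave densities in dimension $dT$. A log-concave function can be integrated to relative error $\varepsilon$, and sampled to total variation error $\varepsilon$, in time polynomial in the dimension, $1/\varepsilon$ and the logarithm of its conditioning (Lovász and Vempala, 2006). Lemma 2 bounds the coefficients of $F_{i,t}$, and hence the conditioning. The unnormalized mixture weights are polynomials of degree at most $T$ in these integrals, with nonnegative coefficients. So $\varepsilon=c/T^2$, for a small constant $c$, yields samples within $1/(8T)$ of $p_t$ in total variation.

Replace the expectation in (4) by an average over $O(T^2\log(T/\delta))$ such samples. As $u$ varies, the integrands are clipped members of a three-dimensional space of functions. By uniform convergence, with probability $1-\delta$ the error is at most $1/T$ for all $u$ and $t$. The resulting equation is piecewise linear in $u$ and can be solved exactly.

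Inequality (6) still holds surely, so stability is unaffected. On the event above, term (A) increases by at most $8$. The number of arithmetic operations is polynomial in $d$, $T$ and $\log(\Gamma\tau/\delta)$.

## 4. Instantiations and Optimality

### 4.1 Instantiation to Drifting and Switching Plants

Call a family of plants *regular* if $K=O(1)$, $\Delta=O(1)$ and $\tau=O(d)$. The condition on $\Delta$ is the classical small-in-the-mean condition, with slope of order $1/d$.

**Corollary 1.** *For regular plants, Algorithm 1 ensures on every interval*

$$\mathrm{Reg}_I\le W^2\cdot\tilde O\big(d+d^{2/3}|I|^{1/3}P_I^{2/3}\big).$$

*If the parameter changes only $S$ times, it also ensures $\mathrm{Reg}_T=O(W^2(S+1)d\log T)$.*

For a piecewise-constant plant, $\Delta\le2R$ whenever the changes are at least $4RK\tau$ rounds apart. This spacing does not grow with $T$, and the changes need not be detectable.

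### 4.2 Instantiation to Stochastic Noise

The stochastic literature measures the predictable part of the tracking error (Lai, 1986):

$$\mathcal R_T=\sum_{t=1}^T(y_t-r_t-w_t)^2 .$$

**Corollary 2.** *Suppose that $\theta_t$, $r_t$ and $\phi_t$ are determined before $w_t$ is drawn, that $w_t$ is conditionally centered and $1$-sub-Gaussian, and that $|r_t|\le1$. Run Algorithm 1 with $W=\sqrt{2\ln(4T/\delta)}$. If the plant is regular whenever $\max_t|w_t|\le W$, then with probability at least $1-\delta$,*

$$\mathcal R_T=\tilde O\big(d+d^{2/3}T^{1/3}P_T^{2/3}\big).$$

### 4.3 Lower Bounds

Both lower bounds hold for the simplest ARX plant, with known gain and zero reference:

$$y_t=u_t+a_t^\top(y_{t-1},\dots,y_{t-d+1})+w_t,\qquad w_t\ \text{i.i.d.}\ \mathcal N(0,1).\tag{8}$$

The controller may be randomized and may inject any probing signal. The hard parameter sequences are fixed in advance.

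**Theorem 2.** *There is a universal $c>0$ with the following property. Let $d\ge2$, $T\ge d/c$ and $0\le P\le cT/d$. For every controller, there is a sequence with $\|a_t\|\le1$ and $\|a_t-a_{t-1}\|\le P/T$ such that, with probability at least $1/2$,*

$$\mathcal R_T\ge c\,\big(d+d^{2/3}T^{1/3}P^{2/3}\big).$$

These plants have $R=2$, $\beta=1$, $\Lambda=2$ and $\tau=2d$. For $c\le1/(4K)$, they also have $\Delta=0$. Hence Corollary 2 is minimax optimal up to logarithmic factors.

The next theorem shows that the restriction to speeds of order $1/d$ reflects a limit on every controller.

**Theorem 3.** *There are universal $c,C>0$ with the following property. Let $d\ge2$, $C(\ln d)/d\le\nu\le1$ and $T\ge d^2\nu$. For every controller, there is a sequence with $\|a_t\|\le C$ and $\|a_t-a_{t-1}\|\le\nu$ such that, with probability at least $1/2$,*

$$\max_{t\le T}|y_t|\ge e^{c\,d\nu}.$$

For plants of the form (8), the two regimes are therefore as follows. Below a speed of order $1/d$, the minimax regret at speed $\nu$ is $\tilde\Theta(d+(d\nu)^{2/3}T)$. Once $d\nu$ is a large multiple of $\log T$, within the range of Theorem 3, the output exceeds any prescribed power of $T$.

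The exponential dependence on $\Delta$ is needed even for $d=2$. Take $y_t=u_t+a_ty_{t-1}+w_t$ with independent uniform $a_t\in\{\pm2\}$, uniform $w_1\in\{\pm1\}$, and $w_t=0$ afterwards. Every controller has $\mathbb Ey_1^2\ge1$ and $\mathbb Ey_t^2\ge4\,\mathbb Ey_{t-1}^2$. Thus $\mathbb E\,\mathrm{Reg}_T\ge4^{T-1}$, while $\Delta\le4T$.

### 4.4 More Comparison with Related Work

- **Online prediction.** Wang et al. (2026) reduce dynamic regret to switching regret through unbiased random comparators. Li et al. (2026) obtain the optimal term $d^{1/3}T^{1/3}P_T^{2/3}$ for exp-concave losses with normalized gradients. Our $d^{2/3}$ is consistent with their rate, since ARX regressors have squared norm of order $d$. We claim no new rate for prediction. Those results assume a gradient bound, which here must be produced by the controller.
- **Control of known systems.** Baby and Wang (2022) obtain fast dynamic regret for linear-quadratic control. Xu (2026) obtains fast rates against general policy classes by exponential weights. In both works the dynamics are known.
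- **Control of unknown drifting systems.** For the linear-quadratic regulator, Luo, Gupta and Kolar (2022) prove that the optimal dependence is $T^{3/5}P_T^{2/5}$. Our results show that minimum-variance control admits a polynomially faster rate.

**Limitations.** We treat one input, one output and unit delay, and the controller knows $R$, $\beta$, $W$ and $T$. The constants $K$ and $\Gamma$ are conservative, and the running time is a polynomial of high degree. Logarithmic gaps remain in both the regret and the critical speed.

## 5. Extension to Colored Noise

The model of Åström and Wittenmark (1973) has moving-average noise. Its drifting version is

$$y_t=\theta_t^\top\phi_t+v_t,\qquad v_t=w_t+\sum_{i=1}^{n_w}c_{t,i}\,w_{t-i}.\tag{9}$$

A controller that knows all the coefficients can recover past values of $w$ and achieve $y_t-r_t=w_t$. We therefore keep the definition of $\mathrm{Reg}_T$.

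Set $(\theta_t,c_t)=(\theta_1,c_1)$ for $t\le0$. Write $v=\mathsf Cw$, where $\mathsf C$ is the unit lower triangular matrix indexed by the integers $t\le T$. Let $\mathsf H$ be its lower triangular inverse.

**Assumption 4 (Invertible Noise).** For known $\kappa\ge1$ and $\rho\in(0,1)$, we have $|\mathsf H_{t,t-k}|\le\kappa\rho^k$ for all $t\le T$ and $k\ge0$. Moreover, $|v_t|\le W$.

The anchor is unchanged and treats $v_t$ as the disturbance. Following the long-autoregression approach (Hannan and Rissanen, 1982; Anava et al., 2013), we give the mixture the regressor

$$\bar\phi_t=(\phi_t,\ y_{t-1},\phi_{t-1},\ \dots,\ y_{t-L},\phi_{t-L}).$$

Here $H=\kappa/(1-\rho)$, and $L$ is the least integer with $H\rho^{L}\le1/T$. The prior uses the radius $(1+R)H$ in place of $R$.

**Theorem 4.** *Suppose that (9) satisfies Assumptions 1–4, and let $\bar P=P_T+\sum_{t=2}^T\|c_t-c_{t-1}\|_1$. For fixed $d,\tau,K,\Delta,\kappa,\rho$, the modified controller keeps the signal bounds of Theorem 1 and ensures*

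$$\mathrm{Reg}_T\le W^2\cdot\tilde O\big(1+T^{1/3}\bar P^{2/3}\big).$$

No positive-real condition is imposed on the noise model. Its variation does not enter $\Delta$ or the signal bounds.

## 6. Conclusion

We determined, up to logarithmic factors, the minimax regret of self-tuning regulation under drift and the speed of drift that feedback can tolerate. Mixability and a randomized comparator supply the fast rate without excitation, while a coarse anchor keeps the loop stable. It remains open to remove the logarithmic gaps, to treat multivariable plants and longer delays, and to obtain the same guarantees with a cheap recursive update.

## Appendix A. Omitted Proofs for Section 3

Throughout this appendix, $W=1$.

### A.1 Proof of Lemma 1

If $z_t>0$, then $(\theta_t-\hat\theta_t)^\top\phi_t=z_t+1-w_t\ge z_t$. The case $z_t<0$ is symmetric. Hence

$$z_t\,(\theta_t-\hat\theta_t)^\top\phi_t\ge z_t^2.\tag{10}$$

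In particular, $z_t=0$ when $\phi_t=0$, and $\epsilon_t\le\|\theta_t-\hat\theta_t\|^2\le4R^2$.

Call the rounds between two resets a *phase*, and call a phase *complete* if it ends with a reset. The sum of $\epsilon_t$ is at most $12R^2$ over any phase, and at least $8R^2$ over a complete one.

Suppose that $\theta_t\in\Theta_\varsigma$ throughout a phase $J$. Let $\theta'_{t+1}$ be the projected update, whether or not a reset discards it. By (10) and the nonexpansiveness of projection,

$$\|\theta'_{t+1}-\theta_t\|^2\le\|\hat\theta_t-\theta_t\|^2-\epsilon_t .$$

Replacing $\theta_t$ by $\theta_{t+1}$ changes the left side by at most $4R\|\theta_{t+1}-\theta_t\|$. Telescoping gives $\sum_{t\in J}\epsilon_t\le4R^2+4RP_J$. If $J$ is complete, it follows that $P_J\ge R\ge\beta$.

Now consider two consecutive complete phases. If $b_t$ changes sign on their union, the path length there is at least $2\beta$. Otherwise one of the two has the correct sign throughout, and the path length is at least $\beta$.

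Thus $I$ contains at most $2P_I/\beta+1$ complete phases, and it meets at most two others. Therefore

$$\sum_{t\in I}\epsilon_t\le12R^2(3+2P_I/\beta)\le36R^2\beta^{-1}(1+P_I).\qquad∎$$

### A.2 Proof of Lemma 2

Put $C_0=36R^2/\beta$ and $C_1=21\Lambda R^2/\beta^2$, so that $K=2C_0C_1$. By (6), $|g_t|\le3$. The anchor's gain has magnitude at least $\beta$, so $|u_t|\le(3+R\|\psi_t\|)/\beta$. Assumption 3 and $s_t\ge1$ give

$$\|\phi_t\|^2\le\frac{18+3R^2\|\psi_t\|^2}{\beta^2}\le C_1s_t .$$

Also, $|y_t|\le|g_t|+1+|z_t|\le4+|z_t|$. Consequently,

$$s_{t+1}=\lambda s_t+1+y_t^2\le\lambda s_t+33+2z_t^2\le(\lambda+2C_1\epsilon_t)s_t+33.\tag{11}$$

For any interval $J$, Lemma 1 and the definition of $\Delta$ yield

$$\prod_{t\in J}(\lambda+2C_1\epsilon_t)\le\exp\Big(-\frac{|J|}\tau+K(1+P_J)\Big)\le\Gamma e^{-|J|/(2\tau)}.$$

Unroll (11), using $s_1=\tau$ and $\sum_{j\ge0}e^{-j/(2\tau)}\le1+2\tau$. This gives $s_t\le\Gamma(\tau+33(1+2\tau))\le100\,\Gamma\tau$. It follows that

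$$Z_I=\sum_{t\in I}\epsilon_t\|\phi_t\|^2\le100\,C_1\Gamma\tau\cdot C_0(1+P_I)=50X_I .$$

Finally, summing the first inequality of (11) over $I$ gives $\sum_{t\in I}s_t\le\tau(s_{\min I}+33|I|+2Z_I)$. Multiplying by $C_1\le K$ bounds $E_I$. ∎

### A.3 The Regret of the Mixture

**Lemma 3.** *Let $(\vartheta_t)_{t\in I}$ have path length $V$ and satisfy $\|\vartheta_t\|\le R$. Suppose that the residuals $\xi_t=y_t-\vartheta_t^\top\phi_t$ satisfy $|\xi_t|\le2$. Then*

$$\sum_{t\in I}\big[(y_t-r_t)^2-\xi_t^2\big]\lesssim Z_I+d\log(RT)+\ell\Big[(dV^2E_I)^{1/3}+\sqrt d\,V+\frac{E_I}{T^2}\Big].$$

*This remains true if the mixture uses its own regressors, affine in $u$. In that case $\phi_t$, $d$, $R$ and $E_I$ refer to those regressors and to the mixture's prior.*

*Proof.* Fix the realized data. Extend $\vartheta$ to $[T]$ by keeping it constant before and after $I$. Expanding the squares shows that the left side equals the right side of (7), with $\vartheta$ in place of $\theta$.

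Fix $\sigma$ in the grid. Let $Q$ be the law of the path obtained from $\vartheta$ by adding independent noise to its Haar coefficients. We add $\mathcal N(0,T^{-2}I_d)$ to $x_0$, and Laplace noise of scale $\sigma$ to every coordinate of every $x_D$.

**Term (A).** Apply (2) with $y=\tilde y_t-g_t$ and $X=\omega_t^\top\phi_t-g_t$. By (4), the result is $(\tilde y_t-r_t)^2\le m_t$.

**Term (B).** By (5), we have $p_{\min I}\ge\mu\pi\ge\mu\pi_\sigma/(\ell+1)$ and $p_{t+1}\ge(1-\mu)p_te^{\eta(m_t-f_t)}$. Iterate over $I$, integrate, and use $(1-\mu)^T\ge1/4$:

$$\eta\sum_{t\in I}m_t\le\ln\big(4T(\ell+1)\big)-\ln\mathbb E_{\pi_\sigma}e^{-\eta\sum_{t\in I}f_t}.$$

Jensen's inequality gives $-\ln\mathbb E_{\pi_\sigma}e^{-F}\le\mathbb E_QF+\mathrm{KL}(Q\|\pi_\sigma)$. Translating a Laplace law by $x$ costs at most $|x|/\sigma$ in KL divergence. The Gaussian coefficient costs at most $d\ln(RT)+1/2$, because $\|x_0\|\le R$. By (3),

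$$\text{(B)}\le32\Big[\ln\big(4T(\ell+1)\big)+d\ln(RT)+\frac12+\frac{\ell\sqrt d\,V}{2\sigma}\Big].$$

**Term (C).** Under $Q$, the vector $\omega_t$ has mean $\vartheta_t$ and covariance $(T^{-2}+2\ell\sigma^2)I_d$. Since $\sigma\ge1/T$,

$$\text{(C)}=(T^{-2}+2\ell\sigma^2)E_I\le3\ell\sigma^2E_I .$$

**Term (D).** Let $\zeta_t=y_t-\tilde y_t$. Then $|\zeta_t|=(|z_t|-1)_+\le\min\{|z_t|,z_t^2/4\}$. By (6), $|\tilde y_t-r_t|\le4$, so $|\vartheta_t^\top\phi_t-r_t|\le6+|\zeta_t|$. Hence

$$\text{(D)}\le\sum_{t\in I}\big(12|\zeta_t|+2\zeta_t^2\big)\le5Z_I .$$

**Tuning.** Put $a=\sqrt dV$. We bound $a/\sigma+\sigma^2E_I$ in three cases.

- If $E_I\le a$, then $\sigma=1$ gives at most $2a$.
- If $E_I\ge aT^3$, then $\sigma=1/T$ gives at most $2E_I/T^2$.
- Otherwise $\sigma_*=(a/E_I)^{1/3}$ lies in $(1/T,1)$. A grid point in $(\sigma_*/2,\sigma_*]$ gives at most $3(a^2E_I)^{1/3}$. ∎

### A.4 Proof of Theorem 1

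The signal bound follows from Lemma 2 and $y_t^2\le s_{t+1}$. By (6), $|y_t-r_t|\le3+|z_t|$, so we always have

$$\mathrm{Reg}_I\le18|I|+2Z_I.\tag{12}$$

If $K\tau>T$, this is $O(X_I)$ and the theorem follows.

Otherwise apply Lemma 3 with $\vartheta=\theta$, so that $\xi_t=w_t$. Lemma 2 gives $Z_I\lesssim X_I$ and $E_I\lesssim K\tau(|I|+X_I)$. Since $\ell\le T$ and $K\tau\le T$, we get $\ell E_I/T^2\lesssim K\tau+X_I\lesssim X_I$. Moreover,

$$\ell\,(dP_I^2E_I)^{1/3}\lesssim\ell\,(Kd\tau|I|)^{1/3}P_I^{2/3}+\big(\ell^{3/2}\sqrt{Kd\tau}\,P_I\big)^{2/3}X_I^{1/3}.$$

By Young's inequality and $d\le\tau$, the last term is at most $\ell^{3/2}K\tau P_I+X_I$. The remaining term $\ell\sqrt dP_I$ obeys the same bound. Restoring the units multiplies the regret by $W^2$. ∎

### A.5 ARX Plants Satisfy Assumption 3

Write the ARX plant as

$$b_tu_t+\sum_{j=1}^{n_u}b_{t,j}u_{t-j}=x_t,\qquad x_t:=y_t-w_t-\sum_{i=1}^{n_y}a_{t,i}y_{t-i}.$$

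**Lemma 4.** *Suppose that the recursion on the left is exponentially stable, in the sense that $|u_t|\le\kappa\sum_{k\ge0}\rho^k|x_{t-k}|$ for some $\kappa$ and some $\rho\in[0,1)$. Let $A=1+\sum_i\max_t|a_{t,i}|$. Then Assumption 3 holds with*

$$\tau=\max\Big\{2d,\frac2{1-\rho}\Big\},\qquad\Lambda=2+\frac{24\kappa^2A^2}{(1-\rho)^2}.$$

*If $n_u=0$, it holds with $\tau=2d$ and $\Lambda=2$.*

*Proof.* Fix $t$, and let $\|y\|_*^2=\sum_{k<t}\lambda^{t-1-k}y_k^2$. Delaying a signal by $i$ rounds multiplies this seminorm by at most $\lambda^{-i/2}$. Since $\tau\ge2d$, we have $\lambda^{-d}\le2$. Thus $\|\psi_t\|^2\le2\|y\|_*^2+2\|u\|_*^2$, and the second term is absent when $n_u=0$.

Next, $\|x\|_*\le\sqrt\tau+\sqrt2A\|y\|_*\le A\sqrt{3s_t}$. Since $1-\rho/\sqrt\lambda\ge\lambda-\rho\ge(1-\rho)/2$, we also have $\|u\|_*\le2\kappa\|x\|_*/(1-\rho)$. Combining these bounds proves the claim. ∎

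## Appendix B. Omitted Proofs for Section 4

### B.1 Proofs of Corollaries 1 and 2

By the definition of $\Delta$, either $P_I\le2\Delta$ or $P_I\le|I|/\tau$. Hence $\tau P_I\le2\tau\Delta+\tau^{2/3}|I|^{1/3}P_I^{2/3}$. Substituting this into Theorem 1 gives the first claim of Corollary 1. For the second, apply Theorem 1 to each of the $S+1$ intervals on which the parameter is constant.

For Corollary 2, a union bound gives $\max_t|w_t|\le W$ with probability at least $1-\delta/2$. Let $e_t=\theta_t^\top\phi_t-r_t$. Then $\mathcal R_T=\sum_te_t^2$ and $\mathrm{Reg}_T=\mathcal R_T+2\sum_te_tw_t$. Since $e_t$ is determined before $w_t$,

$$\mathbb E\exp\Big(-\tfrac12\sum_te_tw_t-\tfrac18\sum_te_t^2\Big)\le1 .$$

By Markov's inequality, $\mathcal R_T\le2\,\mathrm{Reg}_T+8\ln(2/\delta)$ with probability at least $1-\delta/2$. Now apply Corollary 1. ∎

### B.2 Proof of Theorem 2

Here and in Appendix B.3, $n=d-1$. We draw the parameters at random and bound a probability for each fixed value of the controller's random seed. Averaging then gives a deterministic hard sequence. With the seed fixed, $u_t$ is a function of $y_1,\dots,y_{t-1}$.

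**Construction.** Let $M=8(16e^3)^4$. Take an integer $m\ge1$ such that $L=\lfloor T/(2m)\rfloor\ge Mn$. Put $N=mn$ and $\gamma=\sqrt{M/L}$. Draw $\alpha=(\alpha^1,\dots,\alpha^m)$ uniformly from $[-\gamma,\gamma]^N$, and set $\alpha^0=\alpha^1$.

Divide the first $2mL$ rounds into $m$ blocks. In block $j$, the parameter $a_t$ moves linearly from $\alpha^{j-1}$ to $\alpha^j$ during $L$ rounds. It then stays at $\alpha^j$ for $L$ rounds, which we call the $j$th *plateau*. After the last block it is constant. Thus $\|a_t\|\le\gamma\sqrt n\le1$. Each step has length at most $2\sqrt{Mn}\,L^{-3/2}$, and all steps are zero if $m=1$.

For $x\in\mathbb R^T$, let $\Psi(x)\in\mathbb R^{mL\times N}$ be block diagonal. Its $j$th block has the rows $(x_{t-1},\dots,x_{t-n})$, for $t$ in the $j$th plateau. Let $e_t=u_t+a_t^\top\psi_t$, which is a function of $\alpha$ and past outputs. Define

$$\mathcal E_\alpha=\Big\{y:\sum_{t\le T}e_t^2\le N\Big\},\qquad\mathcal G=\Big\{y:\Psi(y)\text{ has at least }\tfrac N2\text{ singular values}\ge\tfrac{\sqrt L}4\Big\}.$$

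Let $\mathbb P_\alpha$ be the law of $y$ given $\alpha$. Under it, $y=e+w$ and $\mathcal R_T=\sum_te_t^2$.

**Step 1: small regret forces well-spread regressors.** Each entry in a diagonal block of $\Psi(w)^\top\Psi(w)-LI_N$ has mean zero and variance at most $2L$. The expected squared Frobenius norm of this matrix is therefore at most $2LnN$. Each singular value of $\Psi(w)$ below $\sqrt L/2$ contributes at least $(3L/4)^2$ to that squared norm. So the expected number of such values is at most $4N/M$. With probability at least $3/4$, there are at most $N/4$ of them.

On $\mathcal E_\alpha$, we have $\|\Psi(e)\|_F^2\le nN$. Hence at most $16nN/L\le N/4$ singular values of $\Psi(e)$ exceed $\sqrt L/4$.

When both statements hold, there is a subspace of dimension at least $N/2$ on which $\|\Psi(w)x\|\ge\sqrt L\|x\|/2$ and $\|\Psi(e)x\|\le\sqrt L\|x\|/4$. Then $y\in\mathcal G$. Thus

$$\mathbb P_\alpha(\mathcal E_\alpha\setminus\mathcal G)\le1/4 .$$

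**Step 2: change of measure.** Let $\mathbb P_*$ be the law under which the $y_t$ are i.i.d. $\mathcal N(0,1)$. Then

$$\Big(\frac{d\mathbb P_\alpha}{d\mathbb P_*}\Big)^2=\exp\Big(\sum_t(2e_ty_t-2e_t^2)\Big)\exp\Big(\sum_te_t^2\Big).$$

The first factor has $\mathbb P_*$-mean one. By Cauchy–Schwarz,

$$\mathbb P_\alpha(\mathcal E_\alpha\cap\mathcal G)^2\le e^N\,\mathbb P_*(\mathcal E_\alpha\cap\mathcal G).$$

**Step 3: few parameters fit a given output.** Fix $y\in\mathcal G$. On the plateaus, the values $e_t$ form the vector $u+\Psi(y)\alpha$, where $u$ does not depend on $\alpha$. The density of $\alpha$ is at most $(\sqrt{2\pi e}/2)^N\le e^N$ times the density of $G\sim\mathcal N(0,\gamma^2I_N)$. Therefore

$$\Pr_\alpha(y\in\mathcal E_\alpha)\le e^{2N}\,\mathbb E\,e^{-\|u+\Psi(y)G\|^2}\le e^{2N}\det\big(I_N+2\gamma^2\Psi(y)^\top\Psi(y)\big)^{-1/2}\le e^{2N}(M/8)^{-N/4}.$$

By Step 2, Jensen's inequality and Fubini's theorem,

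$$\mathbb E_\alpha\mathbb P_\alpha(\mathcal E_\alpha\cap\mathcal G)\le\big(e^3(M/8)^{-1/4}\big)^{N/2}=4^{-N}\le1/4 .$$

Together with Step 1, this gives some $\alpha$ for which $\mathcal R_T>mn$ with probability at least $1/2$.

**Step 4: choice of $m$.** Let $x=(P^2T/(256Mn))^{1/3}$ and $m=\max\{1,\lfloor x\rfloor\}$, so that $m\ge(1+x)/3$. The conditions on $T$ and $P$ give $m\le c^{2/3}T/n$. Hence $L\ge Mn$ for small $c$. If $m\ge2$, then $L\ge T/(4m)$ bounds each step by $16\sqrt{Mn}\,(m/T)^{3/2}\le P/T$. Finally, $n\ge d/2$ gives $mn\gtrsim d+d^{2/3}T^{1/3}P^{2/3}$. ∎

### B.3 Proof of Theorem 3

The next output is predictable only if the last $n$ outputs nearly satisfy a short linear recurrence. We show that bounded sequences with this property have too little volume to carry the law of the output.

**Construction.** Set

$$A=72e^3,\qquad B=16e^2A,\qquad k=\lceil4B/\nu\rceil\le5B/\nu,\qquad Y=e^{n\nu/(10B)}.$$

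For $C$ large enough, the lower bound on $\nu$ gives $Y\ge4nB$ and $T\ge2n$. In particular,

$$k\ln(nBY)\le2k\ln Y\le n.\tag{13}$$

Divide time into blocks of length $k$. In the $i$th round of block $j$, put

$$a_t=\gamma_t\alpha^j,\qquad\gamma_t=\min\{i,k+1-i\}/k .$$

The $\alpha^j$ are independent $\mathcal N(0,B^2I_n/n)$ vectors, conditioned on $\|\alpha^j\|\le2B$. Then $\|a_t\|\le2B$ and $\|a_t-a_{t-1}\|\le4B/k\le\nu$.

The product of the $\gamma_t$ over a block is at least $k!/(2k)^k\ge(2e)^{-k}$. Since $k\le T$, we get $\prod_{t\le T}\gamma_t^{-1}\le(2e)^{2T}$.

**Step 1: the density of the output.** Each conditioning event has probability at least $3/4$. So the density of $y$ is at most $2^T$ times its density in the unconditioned Gaussian model. In that model, $y_t$ given the past is Gaussian with variance

$$\sigma_t^2=1+\gamma_t^2\,\psi_t^\top\Big(\frac n{B^2}I_n+\sum_{s}\gamma_s^2\psi_s\psi_s^\top\Big)^{-1}\psi_t,$$

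where $s$ ranges over the earlier rounds of the same block. By the Woodbury identity,

$$\sigma_t^2=1+\min_{(x_s)}\Big\{\frac{B^2}n\Big\|\gamma_t\psi_t-\sum_sx_s\gamma_s\psi_s\Big\|^2+\sum_sx_s^2\Big\}.$$

Substitute $x_s\gamma_s=\gamma_tq_{t-s}$, and use $\gamma_s,\gamma_t\le1$. This gives $\sigma_t\ge B\gamma_t\varrho_t$, where

$$\varrho_t^2=\min_{q\in\mathbb R^k}\Big\{\frac1n\Big\|\psi_t-\sum_{i=1}^kq_i\psi_{t-i}\Big\|^2+\frac{1+\|q\|^2}{B^2}\Big\}.$$

The density of $y$ is therefore at most

$$(8e^2/B)^T\prod_{t\le T}\varrho_t^{-1}.\tag{14}$$

Note that $\varrho_t\ge1/B$, and that $\varrho_t$ depends only on outputs before round $t$.

**Step 2: one window.** Let $t>n$, and fix the outputs before round $t-n$ at any values in $[-Y,Y]$. We claim that

$$\int_{[-Y,Y]^n}\varrho_t^{-n}\,dy_{t-n}\cdots dy_{t-1}\le A^n.\tag{15}$$

On this domain $\varrho_t\le2Y$, so the minimizer satisfies $\|q\|\le2BY$. Round its coordinates toward zero to multiples of $1/(kBY)$. Each entry of the residual $\psi_t-\sum_iq_i\psi_{t-i}$ changes by at most $1/B\le\varrho_t$. Thus some grid point has a residual of norm at most $2\sqrt n\,\varrho_t$. By (13), the number of grid points is at most

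$$(4kB^2Y^2+1)^k\le(nBY)^{3k}\le e^{3n}.$$

For a fixed $q$, the residual has the entries $y_s-\sum_iq_iy_{s-i}$, for $s=t-n,\dots,t-1$. This is an affine, unit triangular function of the integration variables, so it preserves volume. A ball of radius $2\sqrt n\,x$ in $\mathbb R^n$ has volume at most $(9x)^n$. Hence the set $\{\varrho_t\le x\}$ has volume at most $(9e^3x)^n$.

Each shell $\{x/2<\varrho_t\le x\}$ therefore contributes at most $(18e^3)^n$ to the integral. By (13), at most $2+\log_2(BY)\le4^n$ shells cover $[1/B,2Y]$. This proves (15).

**Step 3: all windows.** Split $\{n+1,\dots,T\}$ into residue classes modulo $n$. Within a class $\mathcal C$, the windows $\{t-n,\dots,t-1\}$ are disjoint and cover all but at most $2n$ coordinates. Integrating from the last coordinate to the first and using (15), we obtain

$$\int_{[-Y,Y]^T}\prod_{t\in\mathcal C}\varrho_t^{-n}\,dy\le A^T(2Y)^{2n}.$$

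Hölder's inequality over the $n$ classes gives the same bound for the integral of $\prod_{t>n}\varrho_t^{-1}$. The first $n$ factors in (14) contribute at most $B^n$. Hence

$$\Pr\Big(\max_{t\le T}|y_t|\le Y\Big)\le\Big(\frac{8e^2A}B\Big)^TB^n(2Y)^{2n}\le2^{-T}Y^{3n}\le2^{-T}e^{3T/(10B)}\le\frac12 .$$

Here we used $Y\ge4B$ and $n^2\nu\le T$. Since $Y\ge e^{d\nu/(20B)}$, the theorem follows. ∎

## Appendix C. Omitted Proofs for Section 5

*Proof of Theorem 4.* Take $W=1$. Lemmas 1 and 2 hold with $v_t$ as the disturbance. They give the signal bounds, $Z_{[T]}=O(1+P_T)$, and $\|\bar\phi_t\|^2=O(L)$. Both $L$ and the dimension of $\bar\phi_t$ are $O(\log T)$.

Write $\mathsf h_{t,k}=\mathsf H_{t,t-k}$, and use the comparator

$$\vartheta_t=\big(\theta_t,\ (-\mathsf h_{t,k},\ \mathsf h_{t,k}\theta_{t-k})_{k=1}^L\big).$$

It satisfies $\|\vartheta_t\|\le(1+R)H$. Its residual is

$$\xi_t=y_t-\vartheta_t^\top\bar\phi_t=\sum_{k=0}^L\mathsf h_{t,k}v_{t-k}.$$

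Since $w=\mathsf Hv$, we have $|\xi_t-w_t|\le H\rho^{L+1}\le1/T$. Thus $|\xi_t|\le2$ and $\sum_t(\xi_t^2-w_t^2)\le3$.

To bound the path length of $\vartheta$, let $\mathsf C'$ be built like $\mathsf C$, with $c_{t-1}$ in place of $c_t$. Its lower triangular inverse has the entries $\mathsf H'_{t,t-k}=\mathsf h_{t-1,k}$. We have

$$\mathsf H-\mathsf H'=\mathsf H(\mathsf C'-\mathsf C)\mathsf H',$$

where every entry of the product is a finite sum. All absolute row and column sums of $\mathsf H$ and $\mathsf H'$ are at most $H$. Therefore

$$\sum_{t,k}|\mathsf h_{t,k}-\mathsf h_{t-1,k}|\le H^2\sum_t\|c_t-c_{t-1}\|_1 .$$

It follows that $\vartheta$ has path length at most

$$HP_T+(1+R)H^2\sum_t\|c_t-c_{t-1}\|_1=O(\bar P).$$

Lemma 3 now gives $\mathrm{Reg}_T=\tilde O(1+T^{1/3}\bar P^{2/3}+\bar P)$. If $\bar P\le T$, the last term is at most the middle one. If $\bar P>T$, then (12) and $P_T\le2RT$ give $\mathrm{Reg}_T=O(T)=O(T^{1/3}\bar P^{2/3})$. ∎
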